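# Limits of Tree-Based Subgroup Discovery in Longitudinal Data: The Exact Worst-Case Exponent for Two Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Subgroup Discovery for Longitudinal Data (SDLD) algorithm partitions baseline covariates by maximizing a standardized difference between estimated treatment effects. We determine its worst-case rate of convergence when the true effect has two subgroups, separated by one threshold on one covariate. We assume bounded outcomes and weights, conditional variances bounded away from zero, uniformly efficient subgroup estimators, a slowly growing minimum node size, and a fixed validation penalty greater than one. There is a universal constant $\alpha_*$, with $0.1\le\alpha_*<0.1126$, such that for every $\varepsilon>0$ the squared $L_2$ error is at most $n^{-\alpha_*+\varepsilon}$ with probability tending to one. The exponent does not depend on the length of follow-up or on the range of the weights, and it cannot be improved. For every $\varepsilon>0$ we construct a fixed distribution, with finitely many covariates, on which every pruning of the tree has error at least $n^{-\alpha_*-\varepsilon}$ and the reported tree makes at least $n^{1-\alpha_*-\varepsilon}$ splits on covariates that do not modify the effect. On the same distribution, one split chosen by the unstandardized criterion has error of order $1/n$.

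## 1 Introduction

Electronic health records are increasingly used to ask which patients are most affected by a sustained treatment. To study weight gain under dolutegravir in western Kenya, Yang et al. (2022b) proposed the SDLD algorithm. It grows an interaction tree (Su et al., 2009; Yang et al., 2022a) in which the effect in each node is estimated by longitudinal targeted maximum likelihood estimation (TMLE; van der Laan and Gruber, 2012). Splits maximize the squared difference between two estimated effects divided by its estimated variance. That variance can differ greatly between nodes, because some patients are much less likely than others to remain on a regimen and under observation.

Two kinds of support were given for the algorithm. The first is a theorem stating $L_2$ consistency, without a rate. The second is a simulation in which the effect depends on whether one covariate exceeds a threshold, and in which the correct tree was selected in 89.5% of runs. An effect of this form can be represented by a single split. One might therefore expect the theorem to extend to a nearly parametric rate for such effects, and the simulation result to extend to a guarantee that the tree stays small.

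Earlier work does not settle either question. Polynomial rates are known for least squares trees under a sufficient impurity decrease condition (Chi et al., 2022; Mazumder and Wang, 2023). Their exponents depend on the fraction of impurity removed by each split, and standardization can reduce that fraction by a ratio of variances. The lower bounds of Blanc et al. (2021), Tan et al. (2022) and Tan et al. (2024) concern additive functions or interactions among several covariates. The closest result for causal trees is that of Cattaneo et al. (2025), who show that the uniform error can decrease more slowly than any power of $n$ while the integrated error remains small. Ruth and Loughin (2016) study unequal variances in least squares trees by simulation. Recent work on interaction trees uses pooled variances (Hadjipantelis et al., 2026) or precision-weighted contrasts (Nakamura, 2026), and concentrates on inference.

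In this paper, we find the exact worst-case exponent of the SDLD algorithm for two-subgroup effects, under the assumptions in Section 3.2. The analysis covers tree building, pruning and final tree selection. Consistency can be strengthened to a polynomial rate whose exponent is the same for every length of follow-up. That rate lies between $n^{-0.1}$ and $n^{-0.1126}$, and the number of reported subgroups can exceed $n^{0.887}$. The upper bound follows a potential function down the tree, in the spirit of Kearns and Mansour (1999). The lower bound uses strings with prescribed digit frequencies and a convex duality familiar from multifractal analysis (Barreira et al., 2002).

## 2 Data structure and target parameter

We observe independent copies of
$$O=(L_0,A_0,C_0,\dots,L_K,A_K,C_K,Y).$$
Here $L_k$, $A_k$ and $C_k$ are the covariates, binary treatment and dropout indicator at time $k$, and $Y$ is the final outcome. An overbar denotes a history. The baseline covariates $L_0$ form a real vector of fixed dimension. We assume consistency, sequential exchangeability and positivity for two treatment regimes $\mathbf a_1$ and $\mathbf a_0$.

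Let $Y^{\mathbf a}$ be the outcome under regime $\mathbf a$ without dropout, and define
$$\tau(L_0)=\mathrm E[Y^{\mathbf a_1}-Y^{\mathbf a_0}\mid L_0].$$
A *box* is a product of intervals. For a box $w$, write $P(w)=\Pr(L_0\in w)$ and $\delta(w)=\mathrm E[\tau(L_0)\mid L_0\in w]$. The *error* of an estimator $\hat\tau$ is $\int(\hat\tau-\tau)^2\,dP$.

## 3 Rate of convergence of the SDLD algorithm

### 3.1 Tree building, pruning and final tree selection

The algorithm uses a building sample of size $n$, an independent validation sample, and an estimation sample. The estimation sample may be the building sample or a separate one.

Let $\hat\delta(w)$ estimate $\delta(w)$, and let $\hat\sigma^2(w)$ estimate its variance. A *cut* divides a box into children $l$ and $r$ by thresholding one baseline covariate. Its splitting criterion is
$$G=\frac{\{\hat\delta(l)-\hat\delta(r)\}^2}{\hat\sigma^2(l)+\hat\sigma^2(r)}.\tag{1}$$
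A cut is *permissible* if each child contains at least $m_n$ building observations. The algorithm has three steps.

1. Starting at the root, split each node by a permissible cut that maximizes (1), until no permissible cut remains. Ties are broken arbitrarily. The result is the *initial tree*.
2. For a subtree $\psi$ with internal nodes $W_\psi$, define the split complexity $G^{\lambda}(\psi)=\sum_{w\in W_\psi}(G_w-\lambda)$, where $G_w$ is (1) for the cut made at $w$. Weakest link pruning produces a nested list of subtrees that contains a maximizer of $G^{\lambda'}$ for every $\lambda'>0$ (Breiman et al., 1984; LeBlanc and Crowley, 1993).
3. The *final tree* is a member of this list that maximizes $G^\lambda$, recomputed on the validation sample.

Let $\hat M$ be the number of terminal nodes of the final tree. On each terminal node $w$, the estimator $\hat\tau$ equals $\hat\delta(w)$ computed from the estimation sample.

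### 3.2 Subgroup-specific treatment effect estimation

For a regime $\mathbf a$, let $H_k$ be the indicator of $\{\bar A_k=\bar a_k,\bar C_k=0\}$ divided by the product of the corresponding treatment and retention probabilities through time $k$. Put $Q_{K+1}=Y$ and $Q_k=\mathrm E[Q_{k+1}\mid\bar L_k,\bar A_k=\bar a_k,\bar C_k=0]$. The doubly robust pseudo-outcome (Bang and Robins, 2005) is
$$\Phi^{\mathbf a}=Q_0+\sum_{k=0}^K H_k(Q_{k+1}-Q_k).$$
The contrast $\Phi=\Phi^{\mathbf a_1}-\Phi^{\mathbf a_0}$ satisfies $\mathrm E[\Phi\mid L_0]=\tau(L_0)$. Let $v(L_0)=\mathrm{Var}(\Phi\mid L_0)$.

In a sample of size $n'$, let $\bar\Phi(w)$ be the average of $\Phi$ over the observations in $w$, and put $\sigma^2(w)=\mathrm{Var}(\Phi\mid L_0\in w)/\{n'P(w)\}$. We make the following assumptions.

- **A.1** The outcome and the weights $H_k$ are bounded, and $v\ge v_0$ for some $v_0>0$.
- **A.2** There are two subgroups: $\tau(L_0)=\tau_0+\Delta\, I(L_0^{(j^*)}\ge c^*)$, where $\Delta\ne0$ and both subgroups have positive probability.
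- **A.3** The minimum node size satisfies $m_n/\log^2n\to\infty$ and $m_n=n^{o(1)}$. The penalty $\lambda>1$ is fixed. The validation and estimation samples have sizes of order $n$.
- **A.4** There is a sequence $\eta_n\to0$ such that, in each sample and with probability tending to one, every box with $nP(w)\ge m_n/2$ satisfies
$$|\hat\delta(w)-\bar\Phi(w)|\le\frac{\eta_n}{\sqrt{nP(w)}},\qquad\left|\frac{\hat\sigma^2(w)}{\sigma^2(w)}-1\right|\le\eta_n.$$

Assumption A.3 includes the customary choice $\lambda=3.84$. It also gives $\hat M=o(n/\log n)$, the restriction on tree size imposed by Yang et al. (2022b). Assumption A.4 says that the subgroup estimators are efficient and that their variances are estimated consistently, uniformly over boxes. Lemma 2 in Appendix A verifies it for the longitudinal TMLE when the nuisance functions are known, or are estimated at the parametric rate in correctly specified smooth models.

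### 3.3 The exponent

Let $R(w)$ be the smaller of the probabilities of the two true subgroups within $w$, and define
$$V(w)=\int_w v\,dP,\qquad B(w)=\int_w\{\tau-\delta(w)\}^2\,dP=\Delta^2\frac{R(w)\{P(w)-R(w)\}}{P(w)}.$$
The population counterpart of $G/n$ is
$$\Gamma=\frac{\{\delta(l)-\delta(r)\}^2}{(V+B)(l)/P(l)^2+(V+B)(r)/P(r)^2}.$$

Suppose $R(w)>0$. Let $x$ be the fraction of the smaller subgroup in $w$ that goes to $l$, and let $y=P(l)/P(w)$ and $z=V(l)/V(w)$. Then $|\delta(l)-\delta(r)|=|\Delta|R(w)|x-y|/\{P(w)y(1-y)\}$, so
$$\Gamma=\frac{\Delta^2R(w)^2(x-y)^2}{(V+B)(l)(1-y)^2+(V+B)(r)y^2}\le\frac{\Delta^2R(w)^2}{V(w)}\,\chi(x,y,z),\tag{2}$$
where
$$\chi(x,y,z)=\frac{(x-y)^2}{z(1-y)^2+(1-z)y^2}.$$
The equality in (2) also holds if $R(w)$ and $x$ both refer to the larger subgroup.

The *true cut*, which separates the two subgroups, has $B(l)=B(r)=0$ and hence $\Gamma\ge\Delta^2R(w)^2/V(w)$. A cut can therefore compete with it only if $\chi\ge1$.

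For $b=(b_1,b_2,b_3)$, define
$$F_b(x,y,z)=x^{b_1}y^{b_2}z^{b_3}+(1-x)^{b_1}(1-y)^{b_2}(1-z)^{b_3},$$
and set
$$\gamma_*=\inf\left\{b_1+b_2+b_3:\ b\in[0,\infty)^3,\ F_b\le1\text{ at every point of }(0,1)^3\text{ with }\chi\ge1\right\}.$$
Our exponent is $\alpha_*=1-\gamma_*$. The next two theorems are proved in Appendices B and C.

**Theorem 1.** *The exponent satisfies $0.1\le\alpha_*<0.1126$.*

**Theorem 2.** *If Assumptions A.1–A.4 hold, then for every $\varepsilon>0$, with probability tending to one,*
$$\int(\hat\tau-\tau)^2\,dP\le n^{-\alpha_*+\varepsilon}\qquad\text{and}\qquad\hat M\le n^{1-\alpha_*+\varepsilon}.$$

The length of follow-up and the range of $v$ affect how large $n$ must be in Theorem 2. They do not affect the exponent.

## 4 Discovering spurious subgroups when there are only two

Consider a node in which a rare subgroup accounts for almost all of the variance. Suppose a binary marker is present in 45% of that subgroup and in 10% of the node. Suppose also that marker-positive individuals account for 10% of the variance, for instance because the subgroup members among them drop out less often. Then $\chi=0.35^2/0.09\approx1.36$, and the algorithm prefers the marker to the true effect modifier.

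The next theorem, proved in Appendix D, shows that this can happen at every scale while the variance stays within fixed bounds. The resulting loss matches Theorem 2.

**Theorem 3.** *For every $\varepsilon>0$ and $K\ge0$ there is a distribution, not depending on $n$, that satisfies A.1 and A.2, has baseline covariates $(S,U_1,\dots,U_J)$ with $S$ binary, and has $\tau=S$. On this distribution, if A.3 and A.4 hold, then with probability tending to one:*

1. *Every function that is constant on the terminal nodes of the initial tree has error at least $n^{-\alpha_*-\varepsilon}$.*
2. *The final tree makes at least $n^{1-\alpha_*-\varepsilon}$ splits on $U_1,\dots,U_J$.*
3. *The first split is on $S$ if (1) is replaced by $\{n(l)n(r)/n(w)\}\{\hat\delta(l)-\hat\delta(r)\}^2$, where $n(\cdot)$ counts building observations.*

*The tree with the single split on $S$ has error $O_P(1/n)$. The number $J$ and the range of $v$ depend on $\varepsilon$. Treatments are assigned by independent fair coins, and the distribution can be chosen either to have no dropout or to have outcome errors of constant variance.*

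Part 1 concerns the partition alone. It therefore applies to every pruning rule, every penalty and every choice of terminal node estimates. It also holds when the nuisance functions are known, so more accurate nuisance models cannot remove the loss.

## 5 Discussion

Under A.1–A.4, the worst-case error of the SDLD algorithm for two-subgroup effects has exponent $\alpha_*$, and the worst-case number of reported subgroups has exponent $1-\alpha_*$. The validation step does not remove the spurious splits of Theorem 3. Their covariates are associated with $S$, so the two children do have different average effects, and independent data confirm the difference. Part 3 identifies the cause as the use of the standardized statistic to rank cuts.

The results have several limitations. The construction is extremal, uses dependent covariates with countable support, and has very large constants. It is not evidence against the findings of the Kenyan analysis. Assumption A.4 need not hold for misspecified working models or pooled variance estimators, and we do not treat a bounded minimum node size. The upper bound is restricted to two subgroups. Finally, although the same constant $\alpha_*$ appears in both bounds, we have located its numerical value only to within 0.0126.

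## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* 61.

Barreira, L., Saussol, B. and Schmeling, J. (2002). Higher-dimensional multifractal analysis. *Journal de Mathématiques Pures et Appliquées* 81.

Blanc, G., Lange, J., Qiao, M. and Tan, L.-Y. (2021). Decision tree heuristics can fail, even in the smoothed setting. arXiv:2107.00819.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Breiman, L., Friedman, J. H., Olshen, R. A. and Stone, C. J. (1984). *Classification and Regression Trees*. Wadsworth.

Cattaneo, M. D., Klusowski, J. M. and Yu, R. R. (2025). Accuracy limits of causal trees for individualized treatment effects. arXiv:2509.11381.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50.

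Hadjipantelis, P. Z., Chiang, W. M. and Nagesh, K. (2026). Significance-first splitting: aligning treatment heterogeneity detection with honest estimation. arXiv:2607.03999.

Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences* 58.

LeBlanc, M. and Crowley, J. (1993). Survival trees by goodness of split. *Journal of the American Statistical Association* 88.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

Nakamura, T. (2026). Selective inference for pruned interaction trees with known unequal variances in randomized trials. arXiv:2611.01134.

Ruth, W. and Loughin, T. (2016). The effect of heteroscedasticity on regression trees. arXiv:1606.05273.

Su, X., Tsai, C.-L., Wang, H., Nickerson, D. M. and Li, B. (2009). Subgroup analysis via recursive partitioning. *Journal of Machine Learning Research* 10.

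Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

van der Laan, M. J. and Gruber, S. (2012). Targeted minimum loss based estimation of causal effects of multiple time point interventions. *International Journal of Biostatistics* 8.

Yang, J., Dahabreh, I. J. and Steingrimsson, J. A. (2022a). Causal interaction trees: finding subgroups with heterogeneous treatment effects in observational data. *Biometrics* 78.

Yang, J., Mwangi, A. W., Kantor, R., Dahabreh, I. J., Nyambura, M., Delong, A., Hogan, J. W. and Steingrimsson, J. A. (2022b). Tree-based subgroup discovery in electronic health records: heterogeneity of treatment effects for DTG-containing therapies. arXiv:2208.14329.

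## Appendix A Splitting criterion and pruning step

In the appendices, $c$ and $C$ are positive constants that may depend on the distribution and the tuning, but not on $n$. Statements about samples hold on an event with probability tending to one. The $o(1)$ and $O(\cdot)$ terms are uniform over the boxes concerned. Put $\zeta_w=\{\log n/(nP(w))\}^{1/2}$.

**Lemma 1.** *For a bounded function $f$ of $O$ and a sample of size of order $n$, the sample mean of $fI(L_0\in w)$ differs from its expectation by at most $C\{\sqrt{P(w)\log n/n}+\log n/n\}$, simultaneously for all boxes $w$.*

**Proof:** We may assume $f\ge0$. Partition each axis into $O(n)$ intervals, each of which is a single point or has probability at most $1/n$. Every box lies between two grid boxes whose probabilities differ by $O(1/n)$. There are polynomially many grid boxes, so Bernstein's inequality and a union bound give the result. ∎

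Under A.3, every box with at least $m_n$ building observations therefore has $nP(w)\ge m_n/2$. Conversely, every box with $nP(w)\ge2m_n$ has at least $m_n$ building observations. Under A.1 and A.4 we also have, whenever $nP(w)\ge m_n/2$,
$$\hat\delta(w)-\delta(w)=O(\zeta_w).\tag{3}$$

**Lemma 2.** *Assume A.1 and A.3. Let the nuisance functions be known, or belong to correctly specified models indexed by a finite-dimensional parameter $\beta$, with two uniformly bounded continuous derivatives near the true value $\beta_0$. In the second case, suppose the estimate used in $w$ satisfies $\hat\beta_w-\beta_0=O(\zeta_w)$, as a root-$n$ consistent fit to the whole sample does.*

*Let $\hat\delta(w)$ be the longitudinal TMLE with weighted intercept updates on the identity scale. Let $\hat\sigma^2(w)$ be the empirical variance of the fitted pseudo-outcomes in $w$, divided by their number. Then A.4 holds.*

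**Proof:** For each regime, the update replaces $\hat Q_k$ by $\hat Q_k+\hat\epsilon_k$, where $\hat Q_{K+1}=Y$ and $\hat\epsilon_{K+1}=0$. The difference $\hat\epsilon_k-\hat\epsilon_{k+1}$ is the $\hat H_k$-weighted mean of $\hat Q_{k+1}-\hat Q_k$ in $w$. Since $\mathrm E[H_k\mid L_0]=1$ and $\mathrm E[H_k(Q_{k+1}-Q_k)\mid L_0]=0$, Lemma 1 gives $\hat\epsilon=O(\zeta_w)$.

Let $\Phi(\beta,\epsilon)$ be the pseudo-outcome computed from the updated functions. The updates make the weighted residual sums vanish, so $\hat\delta(w)$ is the average of $\Phi(\hat\beta_w,\hat\epsilon)$ over $w$.

The conditional mean of the pseudo-outcome given $L_0$ is unchanged if only the weights, or only the regressions, are perturbed. Hence its gradient at $(\beta_0,0)$ has conditional mean zero, and by Lemma 1 the average of the gradient over $w$ is $O(\zeta_w)$. Taylor expansion gives
$$\hat\delta(w)-\bar\Phi(w)=O(\zeta_w^2)=O(\log n/\sqrt{m_n})\,\{nP(w)\}^{-1/2}.$$
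The fitted pseudo-outcomes are within $O(\zeta_w)$ of $\Phi$. Lemma 1 for $1$, $\Phi$ and $\Phi^2$, together with $v\ge v_0$, then gives the variance statement. ∎

From now on, assume A.1–A.4. The conditional variance of $\Phi$ in any box lies between $v_0$ and $v_1=\sup\Phi^2$. Also, $B(w)-B(l)-B(r)=\{\delta(l)-\delta(r)\}^2/\{1/P(l)+1/P(r)\}$. Therefore
$$v_0\Gamma\le B(w)-B(l)-B(r)\le v_1\Gamma.\tag{4}$$
By (3) and A.4, the criterion of any permissible cut, computed in a sample of size $n'$, satisfies
$$\sqrt G=\{1+o(1)\}\sqrt{n'\Gamma}+O(\sqrt{\log n}).\tag{5}$$
Below, $G_w$ refers to the building sample and $G'_w$ to the validation sample. We write $\Gamma_w$ for the population criterion of the cut made at $w$.

**Lemma 3.** *Let $\lambda_n=C_1\log n$ for a sufficiently large constant $C_1$, and let $\psi^\dagger$ be a member of the pruning list that maximizes $G^{\lambda_n}$. Then $\psi^\dagger$ contains every subtree whose splits all have $G_w>\lambda_n$, and the final tree contains $\psi^\dagger$.*

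**Proof:** If such a subtree were not contained in $\psi^\dagger$, their union would have larger $G^{\lambda_n}$. This proves the first claim.

Let $\psi$ be a member of the list strictly contained in $\psi^\dagger$, and put $E=W_{\psi^\dagger}\setminus W_\psi$. Optimality gives $\sum_EG_w\ge\lambda_n|E|$. By (5), $G'_w\ge cG_w-C\log n$. Hence $\sum_EG'_w>\lambda|E|$ when $C_1$ is large, and $\psi$ is not selected. The second claim follows because the list is nested. ∎

## Appendix B Numerical bounds on the exponent

For $f,x\in(0,1)$, let $\ell(f,x)=-f\log x-(1-f)\log(1-x)$. We use the identity $\log(A+A')=\max_{0<f<1}\{\ell(f,f)+f\log A+(1-f)\log A'\}$ for $A,A'>0$. It gives, for every $b\in\mathbb R^3$,
$$\log F_b(x,y,z)=\max_{0<f<1}\{\ell(f,f)-b_1\ell(f,x)-b_2\ell(f,y)-b_3\ell(f,z)\}.\tag{6}$$
If $b$ is nonnegative and its entries sum to at most one, then $F_b$ is concave, because each of its terms is.

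**Proof of Theorem 1:** The point $(0.4,0.1,0.1)$ has $\chi=1$. For $f=\log(3/2)/\log6$, we have $\ell(f,0.4)=\ell(f,0.1)=0.60258$ and $\ell(f,f)=0.53476$, to five decimals. By (6), $F_b\le1$ at this point forces $b_1+b_2+b_3\ge\ell(f,f)/\ell(f,0.1)>0.8874$. Thus $\alpha_*<0.1126$.

It remains to show that $F=F_{(0.4,0.2,0.3)}$ is at most one wherever $\chi\ge1$. Both $F$ and $\chi$ are invariant under $(x,y,z)\mapsto(1-x,1-y,1-z)$, so assume $x>y$. The denominator of $\chi$ is at least $\min(y,1-y)^2$, so $\chi\ge1$ forces $y<1/2$. Expanding shows that $\chi\ge1$ is equivalent to
$$(x-z)(1-2y)\ge x(1-x).\tag{7}$$

First suppose $x\le0.09$, and put $u=y/x$. Inequality (7) reads $z(1-2y)\le x^2(1-2u)$. Hence $u<1/2$ and $z\le x^2(1-2u)/0.91$. The function $u^{0.2}(1-2u)^{0.3}$ is largest at $u=0.2$, so the first term of $F$ is at most
$$x\cdot0.09^{0.2}\cdot0.2^{0.2}\cdot(0.6/0.91)^{0.3}<0.4x.$$
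The second term is at most $(1-x)^{0.4}\le1-0.4x$. Thus $F\le1$.

For larger $x$, concavity bounds $F$ by any of its tangent planes $t_0+t_1x+t_2y+t_3z$. When $t_2,t_3>0$, inequality (7) and the arithmetic–geometric mean inequality give
$$\tfrac12t_2(1-2y)+t_3(x-z)\ge\sqrt{2t_2t_3x(1-x)}.$$
Consequently
$$F\le t_0+\tfrac12t_2+(t_1+t_3)x-\sqrt{2t_2t_3x(1-x)}.\tag{8}$$
The right side is convex in $x$, so on an interval it suffices to check the endpoints. Table 1 does this with five planes, whose intervals cover $[0.09,1]$. Hence $\gamma_*\le0.9$. ∎

| Range of $x$ | Point of tangency | $t_0$ | $t_1$ | $t_2$ | $t_3$ | (8) at the endpoints |
|---|---|---|---|---|---|---|
| [0.09, 0.18] | (0.12, 0.02, 0.01) | 1.0066 | −0.2648 | 0.2994 | 1.1899 | 0.9980, 0.9986 |
| [0.18, 0.3] | (0.22, 0.04, 0.033) | 1.0162 | −0.2685 | 0.3300 | 0.6608 | 0.9981, 0.9963 |
| [0.3, 0.5] | (0.4, 0.1, 0.1) | 1.0445 | −0.2963 | 0.2666 | 0.3998 | 0.9973, 0.9987 |
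| [0.5, 0.8] | (0.6, 0.18, 0.22) | 1.1056 | −0.3734 | 0.2574 | 0.2631 | 0.9952, 0.9989 |
| [0.8, 1] | (0.9, 0.35, 0.55) | 1.5236 | −0.8610 | 0.2828 | 0.1627 | 0.9851, 0.9667 |

Table 1: Tangent planes to $F$. Coefficients and endpoint values are rounded upward, which preserves the inequalities.

## Appendix C Upper bound for the SDLD algorithm

**Proof of Theorem 2:** Choose $b$ with positive entries and sum $\gamma<\gamma_*+\varepsilon$ such that $F_b\le1$ wherever $\chi\ge1$. This is possible because increasing an entry of $b$ decreases $F_b$. The function $F_b$ is continuous on $[0,1]^3$ and at most one on the boundary of the cube. By compactness,
$$\limsup_{\eta\downarrow0}\ \sup\{F_b(x,y,z):\chi(x,y,z)\ge1-\eta\}\le1.\tag{9}$$

*Step 1: Counting mixed nodes.* Call a node of the initial tree *mixed* if $nR(w)\ge2m_n$. Ancestors of mixed nodes are mixed. At a mixed node the true cut is permissible, so the node is split.

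Let $\Gamma^\circ$ be the population criterion of the true cut. By (4), $\Gamma^\circ\ge B(w)/v_1\ge\Delta^2R(w)/(2v_1)$, so $n\Gamma^\circ\ge cm_n$. Since $m_n/\log n\to\infty$, equation (5) shows that the chosen cut satisfies
$$G_w\ge cm_n,\qquad\Gamma_w\ge\{1-o(1)\}\Gamma^\circ.$$

This has two consequences. First, (4) gives $B(l)+B(r)\le\{1-v_0/(2v_1)\}B(w)$. Every mixed node has $B(w)\ge\Delta^2/n$, so mixed nodes have depth at most $C\log n$.

Second, (2) and $\Gamma^\circ\ge\Delta^2R(w)^2/V(w)$ show that the chosen cut has $\chi\ge1-o(1)$. Define the potential $\Psi=R^{b_1}P^{b_2}V^{b_3}$. Since $R(l)\le xR(w)$ and $R(r)\le(1-x)R(w)$, inequality (9) gives
$$\Psi(l)+\Psi(r)\le F_b(x,y,z)\Psi(w)\le\{1+o(1)\}\Psi(w).$$
The total potential of the mixed nodes at any one depth is therefore at most $C\{1+o(1)\}^{C\log n}=n^{o(1)}$. Each mixed node has $\Psi\ge cn^{-\gamma}$. Summing over depths, there are at most $n^{\gamma+o(1)}$ mixed nodes.

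Let $\psi^\circ$ be the subtree whose internal nodes are the mixed nodes. Let $N_n$ be $m_n$ times its number of terminal nodes, so that $m_n\le N_n\le n^{\gamma+o(1)}$. Each terminal node of $\psi^\circ$ has $nR(w)<2m_n$. Using this, and telescoping (4) below $\psi^\circ$, we obtain
$$\sum_{w\text{ terminal in }\psi^\circ}nB(w)\le CN_n,\qquad\sum_{w\text{ internal, not mixed}}n\Gamma_w\le CN_n.\tag{10}$$

*Step 2: Pruning.* By Lemma 3, the final tree contains $\psi^\dagger$, which contains $\psi^\circ$. Put $E_0=W_{\psi^\dagger}\setminus W_{\psi^\circ}$. The optimality of $\psi^\dagger$, together with (5) and (10), gives
$$C_1|E_0|\log n\le\sum_{E_0}G_w\le CN_n+C|E_0|\log n.$$
Taking $C_1$ large yields $|E_0|\le CN_n$.

*Step 3: Final tree selection.* Condition on the building sample and on the baseline covariates of the $n'$ validation observations. Write the vector of validation pseudo-outcomes as $\boldsymbol\Phi=\boldsymbol\tau+\mathbf e$. The coordinates of $\mathbf e$ are independent, bounded and centered.

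For an internal node $w$, let $\mathbf h_w$ be the vector for which
$$\langle\mathbf h_w,\boldsymbol\Phi\rangle=\frac{\bar\Phi(l)-\bar\Phi(r)}{\{\sigma^2(l)+\sigma^2(r)\}^{1/2}}.$$
It is supported on $w$, is constant on each child, and sums to zero. Hence the vectors $\mathbf h_w$ are mutually orthogonal. Lemma 1, applied to $1$ and $v$, gives $\|\mathbf h_w\|\le C$ and $\mathrm{Var}\langle\mathbf h_w,\mathbf e\rangle\le1+o(1)$. By A.4,
$$\sqrt{G'_w}\le\{1+o(1)\}|\langle\mathbf h_w,\boldsymbol\Phi\rangle|+o(1).\tag{11}$$

Let $\psi\supseteq\psi^\dagger$ belong to the pruning list, and put $E=W_\psi\setminus W_{\psi^\dagger}$. On each terminal node of $\psi^\circ$, let $\boldsymbol\tau^\circ$ equal the effect in the larger true subgroup. Every $w\in E$ lies inside one of these nodes, so $\mathbf h_w\perp\boldsymbol\tau^\circ$. By Lemma 1, the smaller subgroup in each of these nodes contains at most $Cm_n$ validation observations. Bessel's inequality gives
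$$\sum_E\langle\mathbf h_w,\boldsymbol\tau\rangle^2\le C\|\boldsymbol\tau-\boldsymbol\tau^\circ\|^2\le CN_n.$$

For the noise we use Theorem 6.10 of Boucheron et al. (2013): a convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$. The function $\mathbf e\mapsto(\sum_E\langle\mathbf h_w,\mathbf e\rangle^2)^{1/2}$ is convex and $C$-Lipschitz, and its mean is at most $\{1+o(1)\}\sqrt{|E|}$. The list contains at most $n$ trees. A union bound, (11) and Minkowski's inequality therefore give, for all such $\psi$,
$$\Big(\sum_EG'_w\Big)^{1/2}\le\{1+o(1)\}\sqrt{|E|}+C\sqrt{N_n}+C\sqrt{\log n}.$$
For the final tree, the left side is at least $\sqrt{\lambda|E|}$. Since $\lambda>1$, it follows that $|E|\le CN_n$. Hence $\hat M\le CN_n$.

*Step 4: The error.* Summing over the terminal nodes of the final tree and using (3) and (10),
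$$\int(\hat\tau-\tau)^2dP=\sum_w\left[B(w)+P(w)\{\hat\delta(w)-\delta(w)\}^2\right]\le\frac{CN_n}{n}+\frac{C\hat M\log n}{n}.$$
Both claims follow from $N_n\le n^{\gamma+o(1)}$ and $\gamma<\gamma_*+\varepsilon$. ∎

## Appendix D Construction attaining the exponent

We first turn the definition of $\gamma_*$ into a finite set of cuts. Every cut in the set has the same value of $\chi$, greater than one. Used with suitable frequencies, these cuts shrink the three masses $R$, $P$ and $V$ at a common rate.

**Lemma 4.** *Let $0<\gamma<\gamma_*$. There are $\chi_0>1$, finitely many points $(x_i,y_i,z_i)\in(0,1)^3$ with $\chi=\chi_0$, numbers $f_i\in(0,1)$, and positive weights $q_i$ summing to one, such that*
$$\sum_iq_i\ell(f_i,x_i)=\sum_iq_i\ell(f_i,y_i)=\sum_iq_i\ell(f_i,z_i)=:\xi,\qquad\sum_iq_i\ell(f_i,f_i)>\gamma\xi.$$

**Proof:** For each nonnegative $b$ with sum $\gamma$, some point of $(0,1)^3$ has $\chi\ge1$ and $F_b>1$. Moving $x$ slightly away from $y$ makes $\chi>1$. The set of these $b$ is compact, so finitely many points serve for all of them. Let $\chi_0>1$ be the smallest value of $\chi$ at these points, and put $\mathcal S=\{\chi=\chi_0\}\subset(0,1)^3$.

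At the center of the cube, $\chi=0$ and $F_b=2^{1-\gamma}>1$. The segment from the center to any of the chosen points meets $\mathcal S$. By concavity, $\sup_{\mathcal S}F_b>1$ for every nonnegative $b$ with sum $\gamma$.

If $b\in\mathbb R^3$ has a negative entry, then $F_b$ is unbounded on $\mathcal S$. To see this, put $x=y+[\chi_0\{z(1-y)^2+(1-z)y^2\}]^{1/2}$ and take one of three limits:

- if $b_1<0$, let $y=z\uparrow1/(1+\chi_0)$, so that $x\uparrow1$;
- if $b_2<0$, let $y\to0$ with $z$ small and fixed;
- if $b_3<0$, let $z\to0$ with $y$ small and fixed.

In each case, the other two coordinates stay away from $0$ and $1$. Thus $\sup_{\mathcal S}F_b>1$ for every real $b$ with sum $\gamma$.

Let $\mathcal K$ be the convex hull of the vectors
$$\big(\ell(f,f)-\gamma\ell(f,x),\ \ell(f,x)-\ell(f,y),\ \ell(f,x)-\ell(f,z)\big),\qquad(x,y,z)\in\mathcal S,\ f\in(0,1).$$
The lemma asserts that $\mathcal K$ meets the ray $\{(t,0,0):t>0\}$. Suppose it does not. By separation, there is a nonzero vector $(u,b_2,b_3)$ with $u\ge0$ whose inner product with every element of $\mathcal K$ is nonpositive.

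If $u>0$, rescale so that $u=1$ and put $b_1=\gamma-b_2-b_3$. Then (6) gives $F_b\le1$ on $\mathcal S$, a contradiction. If $u=0$, put $b_1=-b_2-b_3$. Letting $f\to1$ and $f\to0$ shows that both terms of $F_b$ are at most one on $\mathcal S$. But $b$ is nonzero with sum zero, so it has a negative entry. This is again a contradiction. ∎

**Proof of Theorem 3:** Fix $\gamma>0$ with $\gamma_*-\varepsilon<\gamma<\gamma_*$, and apply Lemma 4.

*Step 1: Three laws for a sequence of digits.* Let $N$ be a large integer. Divide a sequence of binary digits $D_1,D_2,\dots$ into consecutive blocks, and assign each digit a type $i$. Block $k$ contains $n^1_{ik}+n^0_{ik}$ digits of type $i$, where
$$n^1_{ik}=\lfloor kNq_if_i\rfloor-\lfloor(k-1)Nq_if_i\rfloor$$
and $n^0_{ik}$ is defined in the same way with $1-f_i$ in place of $f_i$.

Block $k$ *passes* if, for every $i$, exactly $n^1_{ik}$ of its type-$i$ digits equal one. By Stirling's formula, the number of passing patterns is $\exp\{N\sum_iq_i\ell(f_i,f_i)+O(\log N)\}$, uniformly in $k$. Fix $N$ so large that every block is nonempty and has at least $e^{\gamma N\xi}$ passing patterns.

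Let $t_k$ be the last index of block $k$, and let $\nu$ be the largest block length. Let $T$ be the last index of the first block that does not pass. Define three laws.

- Under $\mu_0$, the digits are independent, and a type-$i$ digit equals one with probability $y_i$.
- Under $\mu_v$, the digits are independent, with probabilities $z_i$.
- Under $\mu_1$, the digits are drawn in order, with probabilities $x_i$ up to index $T$ and $z_i$ afterwards.

Choose $\vartheta>0$ such that all $x_i,y_i,z_i$ lie in $[\vartheta,1-\vartheta]$. Under each law, a block passes with conditional probability at most $1-\vartheta$, given the earlier blocks and all but one of its own digits. In particular, $T$ is almost surely finite.

A *cell of stage $k$* is an event that fixes blocks $1,\dots,k-1$ at passing patterns and fixes some, possibly none, of the digits of block $k$. It is *open* if at least one digit of block $k$ is left free.

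A string that passes the first $k$ blocks has $\lfloor kNq_if_i\rfloor$ ones and $\lfloor kNq_i(1-f_i)\rfloor$ zeros of type $i$. By Lemma 4, its probability is $\exp\{-kN\xi+O(1)\}$ under each of the three laws, uniformly in $k$. One further block changes this by a bounded factor, and $\mu_1$ and $\mu_v$ have the same transitions after $T$. So there is a constant $\Lambda\ge1$ such that
$$\Lambda^{-1}\le\frac{d\mu_v}{d\mu_1}\le\Lambda,\qquad\Lambda^{-1}\le e^{kN\xi}\mu(w)\le\Lambda\tag{12}$$
for each of the three laws $\mu$ and every cell $w$ of stage $k$. The density in (12) is a function of $D_1,\dots,D_T$.

*Step 2: Finitely many covariates.* Put $\chi_1=\chi_0-\vartheta(\chi_0-1)$, so that $1<\chi_1<\chi_0$. Choose $\eta>0$ and then positive integers $d,h,J$ such that
$$1+8\Lambda^3\eta\le\chi_1,\qquad(1-\vartheta)^{\lfloor d/\nu\rfloor}\le\eta,\qquad h\ge d/\eta,\qquad J=\nu+2d+h.$$
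Under each law, let $T'-T$ be uniform on $\{d+1,\dots,d+h\}$ and independent of the digits. Call $D_t$ *recorded* if $t\le T'$.

For $j=1,\dots,J$, list the recorded digits among $D_j,D_{j+J},D_{j+2J},\dots$ as $s_1,\dots,s_q$, and define
$$U_j=\sum_{i=1}^q2s_i3^{-i}+(1-s_q)3^{-q}.$$
Set $U_j=0$ if the list is empty. Each digit selects the left or right third of an interval, as in the Cantor set. The covariate is placed at the inner endpoint of the last third selected. Distinct lists give distinct values, so $U=(U_1,\dots,U_J)$ determines the recorded digits. It therefore determines $d\mu_v/d\mu_1$. The three laws give positive probability to the same values of $U$.

*Step 3: The cuts available in a cell.* Let $w$ be an open cell of stage $k$. In $w$ we have $T\ge t_k$, so all digits through $t_k+d$ are recorded. Under each law, the event $\mathcal G=\{T\le t_k+d\}$ has conditional probability at least $1-\eta$ given $w$.

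Consider a nontrivial cut of $w$ on $U_j$, and write $x=\mu_1(l\mid w)$ and $z=\mu_v(l\mid w)$. Let $t$ be the first index congruent to $j$ modulo $J$ that is not fixed by $w$. Then $t>t_{k-1}$, and so $t+J>t_k+2d+h$. Hence $D_{t+J}$ is not recorded on $\mathcal G$.

If $t\le t_k+d$, one cut on $U_j$ separates $D_t=0$ from $D_t=1$. We call it a *digit cut*. Since $J\ge\nu$, every free digit of block $k$ has a digit cut. There are three cases.

(a) *Digit cuts in block $k$.* Suppose the digit has type $i$. The conditional probabilities of $D_t=1$ under $\mu_1,\mu_0,\mu_v$ are $x_i,y_i,z_i$. At this triple, $\chi=\chi_0$.

(b) *Digit cuts with $t>t_k$.* The three probabilities are now $ux_i+(1-u)z_i$, $y_i$ and $z_i$, where $u=\mu_1(T\ge t\mid w)$. Since $w$ is open, $u\le1-\vartheta$. The function $\chi$ is convex in its first argument, and $\chi(z_i,y_i,z_i)\le1$. Hence $\chi\le u\chi_0+1-u\le\chi_1$ at this triple.

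(c) *All other cuts.* We first show that $|x-z|\le4\eta$.

If $t\le t_k+d$, then on $\mathcal G$ the covariate $U_j$ lies at one of the two endpoints of the gap that separates $D_t=0$ from $D_t=1$. A cut other than the digit cut leaves both endpoints on the same side. Its other side thus has conditional probability at most $\eta$ under each law.

If $t>t_k+d$, then within $w$ the covariate $U_j$ is a fixed function of $T'$ and of the digits after $t_k+d$. Condition on any values of the first $t_k+d$ digits for which $\mathcal G$ holds. Under both $\mu_1$ and $\mu_v$, the later digits are independent with probabilities $z_i$, and they are independent of $T'$. The law of $T'$ is within total variation distance $d/h\le\eta$ of the uniform law on $\{t_k+d+1,\dots,t_k+d+h\}$. So the laws of $U_j$ given $w$ under $\mu_1$ and $\mu_v$ are each within $2\eta$ of a common law. This proves $|x-z|\le4\eta$.

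By (12), the density of $\mu_1(\cdot\mid w)$ with respect to $\mu_v(\cdot\mid w)$ is at most $\Lambda^3$. Thus $|x-z|\le\Lambda^3\min(z,1-z)\le2\Lambda^3z(1-z)$. The denominator of $\chi$ equals $z(1-z)+(z-y)^2$. The Cauchy–Schwarz inequality therefore gives, for every $y$,
$$\chi(x,y,z)\le1+\frac{(x-z)^2}{z(1-z)}\le1+8\Lambda^3\eta\le\chi_1.$$

*Step 4: The longitudinal distribution.* Let $\Pr(S=1)=p$, where $p>0$ is a small constant to be fixed below. Given $S=s$, draw $U$ from $\mu_s$. Define
$$\kappa(L_0)=1-S+Sp^{-2}\frac{d\mu_v}{d\mu_1}(U).$$
This function is bounded, and it is at least one when $p^2\le1/\Lambda$.

There are no time-varying covariates. The treatments $A_0,\dots,A_K$ are independent fair coins, and the two regimes are always treated and never treated. At each time, an individual remains in the study with probability $\rho(L_0)^{1/(K+1)}$. The outcome is
$$Y=SA_K+\varsigma(L_0)\,e,$$
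where $e$ is an independent random sign. Take either $(\varsigma^2,\rho)=(\kappa,1)$ or $(\varsigma^2,\rho)=(1,1/\kappa)$. In both cases $\tau=S$ and $v=2^{K+2}\varsigma^2/\rho=2^{K+2}\kappa$. Hence A.1 and A.2 hold.

Let $w$ be an open cell of stage $k$. The part of $w$ with $S=1$ has probability $P_1=p\mu_1(w)$ and variance mass $V_1=2^{K+2}\mu_v(w)/p$. Put $\Gamma_0=P_1^2/V_1$. For any cut on a $U_j$, the variance mass $V_1$ is divided in the proportions $z$ and $1-z$ of Step 3. The equality in (2), applied to the subgroup $S=1$, gives
$$\Gamma\le\Gamma_0\,\chi(x,y,z),\qquad y=P(l)/P(w).$$
The cuts in case (c) therefore have $\Gamma\le\chi_1\Gamma_0$. The cut on $S$ has $\Gamma\le\Gamma_0$, directly from the definition of $\Gamma$.

For a digit cut, (12) gives $y=\mu_0(l\mid w)+O(p)$. The terms omitted from the denominator of (2) total at most $(2^{K+2}+1)P(w)=O(p)V_1$. These bounds are uniform in $w$, with constants that do not depend on $p$. Also, $\mu_0(l\mid w)$ and $z$ lie in $[\vartheta,1-\vartheta]$. Hence $\Gamma=\{\chi_0+O(p)\}\Gamma_0$ in case (a), and $\Gamma\le\{\chi_1+O(p)\}\Gamma_0$ in case (b).

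We can now fix $p\le1/(8\Lambda^2e^{N\xi})$ and constants $\chi_2<\chi_3$ such that, in every open cell,
$$\Gamma\ge\chi_3\Gamma_0\ \text{ for the cuts in case (a)},\qquad\Gamma\le\chi_2\Gamma_0\ \text{ for all other cuts}.\tag{13}$$
With $p$ fixed, (12) also gives $\Gamma_0\ge ce^{-kN\xi}$.

*Step 5: The tree grown from the data.* Let $k_n$ be the largest $k$ with $ne^{-kN\xi}\ge2\Lambda m_n$. Suppose a node of the initial tree coincides almost surely with an open cell of stage $k\le k_n$. By (12), the children of each cut in case (a) have probability at least $2m_n/n$, so these cuts are permissible. Moreover $n\Gamma_0\ge cm_n$. By (5) and (13), the algorithm chooses a cut in case (a), and that cut has $G_w\ge cm_n$.

The root is an open cell of stage one. By induction, the algorithm splits on all digits of block $k$, in some order, and then continues with block $k+1$ in every cell that has passed. Thus every string that passes the first $k_n$ blocks defines a node of the initial tree. Call these nodes *surviving*. They are disjoint, and their number is at least
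$$e^{\gamma k_nN\xi}\ge c(n/m_n)^\gamma=n^{\gamma-o(1)}.$$
All their ancestors are split on covariates $U_j$, with $G_w\ge cm_n>\lambda_n$. By Lemma 3, the final tree retains these splits. Since $\gamma>1-\alpha_*-\varepsilon$, part 2 follows.

In a surviving node $w$, (12) and the maximality of $k_n$ give
$$np\mu_1(w)\le2p\Lambda^2e^{N\xi}m_n\le m_n/4.$$
Every terminal node $w'\subseteq w$ of the initial tree has $nP(w')\ge m_n/2$. Individuals with $S=1$ therefore make up at most half of $w'$, and $B(w')\ge\frac12\Pr(L_0\in w',S=1)$. Summing over these terminal nodes shows that any function constant on them has error at least
$$\frac12\sum_{w\text{ surviving}}p\mu_1(w)\ge\frac{p}{2\Lambda}e^{-(1-\gamma)k_nN\xi}\ge cn^{\gamma-1}.$$
This proves part 1.

For part 3, consider the unstandardized criterion at the root, divided by $n$. By Lemma 1 and (3), it converges to $B(w)-B(l)-B(r)$, uniformly over permissible cuts. This limit equals $\mathrm{Var}(S)$ for the cut on $S$. For every other cut it is at most $\mathrm{Var}(S)-\mathrm E\{\mathrm{Var}(S\mid U)\}$. The last expectation is positive, because $\mu_0$ and $\mu_1$ give positive probability to the same values of $U$. Hence the first split is on $S$ with probability tending to one. Finally, A.4 and Chebyshev's inequality show that the two resulting subgroup estimates are root-$n$ consistent, so the error of that tree is $O_P(1/n)$. ∎
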